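\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Selecting the exponent of matrix norm shrinkage:\\ a sharp threshold for minimaxity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Matsuda and Komaki introduced shrinkage estimators of an $n\times m$ normal mean matrix indexed by a Schatten exponent $p\in[0,2]$, and asked for minimax estimators that select $p$ from the data.
For $m\ge2$ and $n\ge m+2$, we study how far this can be done by minimizing the unbiased estimate of risk.
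Minimization over a finite set of exponents is never minimax, unless the largest exponent is always a minimizer.
Minimization over $[0,2]$ has a sharp threshold at $n\sim\kappa m^2$, where $\kappa=2/\log 2$: it is minimax if $n\ge\kappa(m+10)^2$, and it is not minimax if $m\ge10$ and $n\le\kappa(m-5)^2$.
We also give a randomized selection from any finite set that is minimax whenever $n-m\ge9$.
\end{abstract}

\section{Introduction}
Let $X=M+Z\in\mathbb{R}^{n\times m}$, where $M$ is unknown and $Z$ has independent standard normal entries.
Throughout, $m\ge2$ and $n\ge m+2$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product.
We measure an estimator $\hat M$ by its risk reduction relative to the maximum likelihood estimator $X$:
\[
\Delta(\hat M,M)=nm-\E_M\|\hat M-M\|^2 .
\]
Thus $\hat M$ is minimax if and only if $\Delta(\hat M,M)\ge0$ for every $M$.

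Let $s_1\ge\dots\ge s_m$ be the singular values of $X$.
The estimators of \cite{james1961} and \cite{efron1972} keep the singular vectors of $X$, and subtract from $s_i$ a multiple of $s_i$ and of $1/s_i$, respectively.
\cite{li2024} connected them through the estimators $\hat M^*_{p,\alpha}$, which replace $s_i$ by
\begin{equation}
\hat\sigma_i=s_i-\alpha s_i^{p-1},\qquad i=1,\dots,m, \label{family}
\end{equation}
where $0\le p\le2$.
They chose $\alpha$ by minimizing Stein's unbiased risk estimate (SURE).
Their Theorem~2 shows that the resulting estimator $\hat M_p^*$ is minimax for each fixed $p$ when $n-m\ge5$, and under weaker conditions that depend on $p$.
In their experiments the best exponent varies with $M$, and they left open the construction of minimax estimators with a data-dependent $p$.

The natural candidate minimizes SURE over $p$ as well as $\alpha$.
\cite{josse2016} proposed this kind of tuning for the positive part of \eqref{family} with $p\le1$, extending the work of \cite{candes2013} on $p=1$.
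Some estimators tuned by SURE are known to be minimax.
Examples are linear shrinkage in dimension at least five \citep{tibshirani2019} and a weighted combination of the James--Stein and Efron--Morris estimators \citep{yuasa2023}.
For selection from general families there are oracle inequalities \citep{bellec2021,cauchois2021}.
They have additive remainders, so they cannot decide minimaxity here, because the risk reduction of $\hat M_p^*$ tends to zero as all singular values of $M$ grow.

In this study, we show that the answer depends on both the set of candidate exponents and the shape of the matrix.
With finitely many candidates, however closely spaced, selection by SURE destroys minimaxity as soon as it ever strictly prefers an exponent other than the largest.
With the whole interval $[0,2]$, minimaxity holds for tall matrices and fails otherwise, and for large $m$ the boundary is
\[
n=\kappa m^2+O(m),\qquad \kappa=\frac{2}{\log2}=2.885\ldots
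\]
Above the boundary, this solves the problem of \cite{li2024} by their own principle.
Below it, that principle fails, but a randomized selection is still minimax if $n-m\ge9$.

The failures come from jumps of the selected exponent.
The cost of jumps is familiar from preliminary test estimators \citep{sclove1972} and from formulas for the degrees of freedom of discontinuous estimators \citep{tibshirani2015,mikkelsen2018}.
Testing minimaxity far from the origin is also classical \citep{berger1976}.
Our contribution is to find the dimensions in which jumps occur, to prove that they have the harmful sign, and to bound the cost of selection when they do not occur.

Sections~\ref{sec:finite} and \ref{sec:interval} treat finite sets and intervals, and Section~\ref{sec:random} treats randomized selection.
Section~\ref{sec:num} gives a numerical illustration.
All proofs are in the Appendix.

\section{Selection from a finite set}\label{sec:finite}
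Let $\cU$ be the open set of $n\times m$ matrices of rank $m$, which contains $X$ almost surely.
Put $a=n-m-1$, and on $\cU$ define
\begin{equation}
B_p=\sum_{i=1}^m s_i^{p-2},\qquad C_p=\sum_{i=1}^m s_i^{2p-2},\qquad
D_p=(a+p)B_p+2\sum_{i<j}\frac{s_i^p-s_j^p}{s_i^2-s_j^2}, \label{BCD}
\end{equation}
where the quotients are extended by continuity.
Then $D_p$ is the divergence of the vector field $X(X^\top X)^{p/2-1}$, so it is smooth in $(p,X)\in\mathbb{R}\times\cU$.
It is positive for $p\in[0,2]$.

\begin{proposition}[\citealp{stein1974,li2024}]\label{sure}
For $p\in[0,2]$ and a constant $\alpha$,
\[
\Delta(\hat M^*_{p,\alpha},M)=\E_M\big[2\alpha D_p-\alpha^2C_p\big].
\]
\end{proposition}

The expression in brackets is largest at $\alpha_p=D_p/C_p$, where it equals
\[
G_p=D_p^2/C_p .
\]
Hence $\hat M_p^*=X-g_p$, where $g_p=\alpha_pX(X^\top X)^{p/2-1}$ and $\|g_p\|^2=G_p$.
For a compact set $\cP\subset[0,2]$, let $\hat p=\hat p(X)$ be the smallest maximizer of $G_p$ over $\cP$.
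Joint minimization of SURE over $p\in\cP$ and $\alpha$ gives
\[
\hat M_{\cP}=X-g_{\hat p}.
\]
We call an estimator a \emph{modification} of $\hat M_\cP$ if it coincides with $\hat M_\cP$ whenever $s_m$ exceeds some constant.
In particular, $\hat M_\cP$ is a modification of itself.

\begin{theorem}\label{thm:finite}
Let $\cP\subset[0,2]$ be a finite set with at least two elements, and let $q=\max\cP$.
Suppose that $G_p(X)>G_q(X)$ for some $p\in\cP$ and some $X\in\cU$.
Then no modification of $\hat M_\cP$ is minimax.
The supposition holds if $q>1$, and also if $q=1$ and $n-m\ge4$.
\end{theorem}

For example, let $n-m\ge5$.
Then $\hat M^*_{1/2}$ and $\hat M^*_1$ are both minimax, but $\hat M_{\{1/2,1\}}$ is not, however large $n$ is.

\begin{remark}\label{rem:plus}
Each quotient in \eqref{BCD} is at most $\min(s_i^{p-2},s_j^{p-2})$, so $D_p\le nB_p$.
By the Cauchy--Schwarz inequality,
\begin{equation}
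\|g_p\|^2=G_p\le n^2\sum_{i=1}^m s_i^{-2}. \label{gbound}
\end{equation}
Therefore the positive part of $\hat M_\cP$, which replaces $\hat\sigma_i$ by $\max(\hat\sigma_i,0)$, is a modification.
We also get a modification if, like \cite{josse2016}, we first take the positive part in \eqref{family} and then minimize SURE, with $p$ restricted to $\cP$ and ties broken as above.
Indeed, a positive-part estimator in this family has nonnegative divergence.
If it sets a singular value to zero, its SURE is thus at least $s_m^2-nm$, and it is not selected when $s_m^2>2nm$.
\end{remark}

\section{Selection from an interval}\label{sec:interval}
Now let $\cP=[p_0,2]$ with $0\le p_0<2$.
The choice $p_0=0$ gives the whole family, and $p_0=1$ gives the exponents that correspond to norms.
The selected exponent can now move continuously.
However, $G_p$ may have more than one local maximum in $p$, and this leads to a lower bound on the number of rows.

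\begin{theorem}\label{thm:lower}
If $m\ge10$ and $n\le\kappa(m-5)^2$, then no modification of $\hat M_{[p_0,2]}$ is minimax.
\end{theorem}

The constant $\kappa$ is sharp.

\begin{theorem}\label{thm:upper}
If $n\ge\kappa(m+10)^2$, then $G_p$ has a unique maximizer in $[p_0,2]$, which is a locally Lipschitz function on $\cU$, and $\hat M_{[p_0,2]}$ is minimax.
Moreover, for every $M$,
\[
\Delta(\hat M_{[p_0,2]},M)\ \ge\ \Big(1-\frac{110}{n-\kappa m^2}\Big)\sup_{p\in[p_0,2],\ \alpha\ge0}\Delta(\hat M^*_{p,\alpha},M).
\]
\end{theorem}

Here $n-\kappa m^2>400$, so the factor is positive.
Taking the positive part of an equivariant estimator does not increase its risk \citep[Corollary~3.1]{tsukuma2008}.
The two theorems therefore give the following.

\begin{corollary}
Let $m\to\infty$ and $n/m^2\to\gamma\in[0,\infty]$, with $n\ge m+2$.
If $\gamma>2/\log2$, then $\hat M_{[p_0,2]}$ and its positive part are eventually minimax.
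If $\gamma<2/\log2$, then eventually neither is minimax.
\end{corollary}

\begin{remark}
Here is an informal explanation of the constant.
Take $s_1=\dots=s_{m-1}=1$ and $s_m^2=u<1$, with $m$ large and $n$ of order $m^2$.
The first two derivatives of $m\log G_p$ at $p=2$ are approximately
\[
\frac{m^2}{n}-(1-u)\log\frac1u\qquad\text{and}\qquad \Big(\frac12-u\Big)(\log u)^2 .
\]
As $u$ decreases from $1$, the exponent can leave $2$ continuously only if the first derivative vanishes before the second becomes positive.
They vanish together when $u=1/2$ and $m^2/n=(\log2)/2$.
The proof of Theorem~\ref{thm:upper} shows that no other configuration of singular values is worse to leading order.
\end{remark}

\section{Randomized selection}\label{sec:random}
The obstruction in Theorem~\ref{thm:finite} disappears if the choice is made gradually.
Smooth weights are a standard device for combining estimators \citep{george1986,leung2006}.
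We use powers of the estimated risk reduction, which makes the weights scale invariant.

\begin{theorem}\label{thm:random}
Let $\cP\subset[0,2]$ have $J$ elements.
Suppose that $a=n-m-1\ge8$ and $0<\tau\le(a-6)/14$.
Given $X$, draw $\tilde p\in\cP$ with probabilities $\pi_p=G_p^\tau/\sum_{q\in\cP}G_q^\tau$.
Then $\hat M^*_{\tilde p}$ is minimax, and for every $M$,
\[
\Delta(\hat M^*_{\tilde p},M)\ \ge\ \Big(1-\frac{6+14\tau}{a}\Big)J^{-1/(\tau+1)}\sup_{p\in\cP,\ \alpha\ge0}\Delta(\hat M^*_{p,\alpha},M).
\]
The same holds for the nonrandomized estimator $\sum_{p\in\cP}\pi_p\hat M_p^*$.
\end{theorem}

For fixed $J$ and $\tau=\sqrt a$, the factor tends to one as $n-m\to\infty$, uniformly in $m$.

\section{Numerical illustration}\label{sec:num}
Theorem~\ref{thm:lower} covers the dimensions $(n,m)=(100,20)$ and $(20,15)$, in which \cite{li2024} compared different exponents.
Table~\ref{tab} evaluates \eqref{BCD} in the first case.
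When $s_{20}=1/3$, the listed values increase with $p$.
When $s_{20}=1/4$, small exponents have overtaken $p=2$, although the intermediate exponents have not.

\begin{table}[ht]
\centering
\caption{The ratio $G_p/G_2$ for $n=100$, $m=20$ and $s_1=\dots=s_{19}=1$.}\label{tab}
\medskip
\begin{tabular}{cccccc}
\hline
 & $p=0$ & $p=1/2$ & $p=1$ & $p=3/2$ & $p=2$\\
\hline
$s_{20}=1/3$ & 0.835 & 0.892 & 0.917 & 0.949 & 1\\
$s_{20}=1/4$ & 1.041 & 1.051 & 0.993 & 0.973 & 1\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
Tuning $\alpha$ by SURE preserves minimaxity once $n-m\ge5$, whereas tuning $p$ in addition requires about $2.885\,m^2$ rows when $m$ is large.
Theorems~\ref{thm:lower} and \ref{thm:upper} leave a window of $O(m)$ values of $n$ undecided.
Our negative results concern exact minimaxity.
They come from means with large singular values, and we do not claim that the excess risk there is large.
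We have not considered exponents outside $[0,2]$, or the different criterion that includes the derivative of $\alpha_p$ in the risk estimate before $p$ is selected.

\appendix
\section{Technical Lemmas}
For an estimator $X-g$ with $\E_M\|g\|^2<\infty$, we have
\begin{equation}
\Delta(X-g,M)=\E_M\big[2\langle Z,g\rangle-\|g\|^2\big]. \label{basic}
\end{equation}
The functions $G_p$, $g_p$ and $\hat p$ are homogeneous in $X$, of degrees $-2$, $-1$ and $0$.
We call $X\in\cU$ \emph{isotropic} if $s_1=s_m$.
At an isotropic matrix,
\begin{equation}
G_p=m\{a+p(m+1)/2\}^2/s_1^2, \label{iso}
\end{equation}
which has a positive derivative in $p$.

\subsection{Divergence and minimaxity}

\begin{lemma}\label{lem:stein}
Let $g$ be locally Lipschitz on $\cU$, with $s_m\|g\|$ bounded and $\dv g\ge0$ almost everywhere.
Then $\E_M\langle Z,g\rangle=\E_M\dv g$.
\end{lemma}
\begin{proof}
The reciprocal of the $j$th diagonal entry of $(X^\top X)^{-1}$ is the squared distance from the $j$th column to the span of the others.
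Given the other columns, it is noncentral chi-squared with $n-m+1\ge3$ degrees of freedom.
Hence $\E_Ms_m^{-2}<\infty$.

Let $\chi(t)=\min\{1,(t-1)_+\}$ and $\chi_\epsilon=\chi(s_m/\epsilon)\,\chi(1/(\epsilon\|X\|))$.
The field $\chi_\epsilon g$ is Lipschitz with compact support, so
\[
\E_M[\chi_\epsilon\langle Z,g\rangle]=\E_M[\chi_\epsilon\dv g]+\E_M\langle g,\nabla\chi_\epsilon\rangle .
\]
Since $\|\nabla\chi_\epsilon\|\le2s_m^{-1}1(s_m\le2\epsilon)+4\epsilon$, the last term tends to zero as $\epsilon\downarrow0$.
The other two terms converge by dominated and monotone convergence.
\end{proof}

\begin{lemma}\label{lem:necessary}
If some modification of $\hat M_\cP$ is minimax, then $\dv g_{\hat p}\ge0$ on $\cU$ in the sense of distributions.
\end{lemma}
\begin{proof}
Write $g=g_{\hat p}$, and let $X-\tilde g$ be the minimax modification.
Then $\E_M\|\tilde g\|^2\le4nm$ for all $M$.
The field $F(M)=\E\,\tilde g(M+Z)$ is smooth, and $\dv F(M)=\E_M\langle Z,\tilde g\rangle\ge0$ by \eqref{basic}.
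So $F_t(\Theta)=tF(t\Theta)$ has nonnegative divergence for each $t>0$.

Let $\Theta$ range over a compact subset of $\cU$, and let $t\to\infty$.
When $\|Z\|\le\sqrt t$ and $t$ is large, homogeneity gives $t\tilde g(t\Theta+Z)=g(\Theta+Z/t)$.
The event $\|Z\|>\sqrt t$ contributes at most $t\{4nm\,\mathrm{P}(\|Z\|>\sqrt t)\}^{1/2}=o(1)$ to $F_t(\Theta)$.
Since $g$ is locally bounded and translation is continuous in $L^1$, we get $F_t\to g$ in $L^1_{\mathrm{loc}}(\cU)$.
The claim follows.
\end{proof}

The next lemma shows that a jump away from the largest exponent violates this condition.
It needs no regularity of the set where the jump occurs.

\begin{lemma}\label{lem:jump}
Let $q=\max\cP$ and $L(X)=\sum_{i=1}^{m-1}c_i\log(s_i/s_{i+1})$, where all $c_i>0$.
Assume that $q=2$ or that all $c_i=1$.
Suppose that, for some $\ell_1>0$ and $q'<q$,
\begin{enumerate}
\item[(i)] on $\{L\le\ell_1\}$, no maximizer of $G_p$ over $\cP$ lies in $(q',q)$;
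\item[(ii)] at some point of $\{L<\ell_1\}$, $q$ is not a maximizer.
\end{enumerate}
Then no modification of $\hat M_\cP$ is minimax.
\end{lemma}
\begin{proof}
By (i) and the rule for ties,
\[
\Omega:=\{L\le\ell_1,\ \hat p<q\}=\Big\{L\le\ell_1,\ \max_{p\in\cP,\,p\le q'}G_p\ge G_q\Big\}.
\]
This is a cone.
It meets the unit sphere in a compact set, because a bound on $L$ bounds $s_1/s_m$.
By \eqref{iso}, it contains no isotropic matrix.
Let $\ell_0$ be the essential infimum of $L$ on $\Omega$.
By (ii) and continuity, $\ell_0<\ell_1$.

At every point of $\Omega\cap\{L\le\ell_0\}$, $q$ is also a maximizer.
Otherwise a neighborhood of the point would lie in $\Omega$.
Replacing each $s_i$ by $s_i^{1-\epsilon}$ lowers $L$, so this neighborhood would contain an open set on which $L<\ell_0$, which is impossible.

Put $\phi_i^p=\alpha_ps_i^{p-2}$.
When the singular values are distinct, $\langle g_p-g_q,\nabla L\rangle$ equals the continuous function
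\[
Q(p,X)=\sum_{i=1}^{m-1}c_i\big\{(\phi_i^p-\phi_i^q)-(\phi_{i+1}^p-\phi_{i+1}^q)\big\}.
\]
We claim that $Q(p,X)<0$ if $X\in\Omega\cap\{L\le\ell_0\}$ and $p\le q'$ is a maximizer.
If $q=2$, then $\phi_i^q$ is constant in $i$, while $\phi_i^p$ is nondecreasing and not constant, so $Q<0$.
If all $c_i=1$, then $Q=(\phi_1^p-\phi_1^q)-(\phi_m^p-\phi_m^q)$.
The ratio $\phi_i^p/\phi_i^q$ is nondecreasing in $i$ and not constant, and
\[
\sum_i(s_i\phi_i^p)^2=G_p=G_q=\sum_i(s_i\phi_i^q)^2 .
\]
Thus the ratio is below one at $i=1$ and above one at $i=m$, and again $Q<0$.

The pairs $(p,X)$ with $\|X\|=1$, $L(X)\le\ell_1$ and $p\le q'$ a maximizer form a compact set.
Hence there is $c>0$ such that, for all small $\epsilon>0$, the field $b=g_{\hat p}-g_q$ satisfies
\begin{equation}
\langle b,\nabla L\rangle\le-c\|X\|^{-2}\quad\text{almost everywhere on }\Omega_\epsilon=\Omega\cap\{L<\ell_0+\epsilon\}. \label{inward}
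\end{equation}

Suppose that a modification is minimax, and let $O=\{L<\ell_1,\ 1<\|X\|<2\}$.
By Lemma~\ref{lem:necessary}, $\dv b\ge-\dv g_q\ge-c'$ on $O$ for a constant $c'>0$.
Therefore $\dv b$ is a Radon measure on $O$.
It vanishes on the open set $O\setminus\Omega$, where $b=0$, so $\dv b\ge-c'1_\Omega$.
That is,
\[
\int_\Omega\langle b,\nabla f\rangle\,{\rm d}X\le c'\int_\Omega f\,{\rm d}X
\]
for smooth $f\ge0$ with compact support in $O$.
Since $b$ is bounded on $O$, mollification extends this to Lipschitz $f$.

Take $f=\zeta(\|X\|)(\ell_0+\epsilon-L)_+$, where $\zeta\ge0$ is a fixed nonzero smooth function with compact support in $(1,2)$.
Let $S_\epsilon$ be the surface measure of the intersection of $\Omega_\epsilon$ with the unit sphere.
By \eqref{inward} and polar coordinates, the left side is at least $(c''-O(\epsilon))S_\epsilon$, where $c''>0$ does not depend on $\epsilon$.
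The right side is $O(\epsilon)S_\epsilon$.
Since $S_\epsilon>0$ by the definition of $\ell_0$, this is a contradiction for small $\epsilon$.
\end{proof}

\subsection{Derivatives of the criterion}
A dot denotes differentiation in $p$, and we drop the subscript $p$ when it is fixed.
Put
\[
\Phi=\tfrac12\log G=\log D-\tfrac12\log C,\qquad y_i=\log s_i,\qquad \partial_i=\partial/\partial y_i,\qquad \omega_i=s_i^{p-2}.
\]
For $z\in\mathbb{R}$, define
\[
\psi_p(z)=\frac{1-e^{-pz}}{1-e^{-2z}},\qquad \beta_p(z)=\dot\psi_p(z)=\frac{ze^{-pz}}{1-e^{-2z}},
\]
extended by continuity at $z=0$.
Including the diagonal terms in the double sum, we have
\begin{equation}
D=\Big(a+\frac p2\Big)B+\sum_{i,j=1}^mK_{ij},\qquad
K_{ij}=\frac{s_i^p-s_j^p}{s_i^2-s_j^2}=\omega_i\psi_p(y_i-y_j)=\omega_j\psi_p(y_j-y_i). \label{DK}
\end{equation}
In particular, $D\ge(a+p/2)B$ and $\alpha_pB\le G/a$.

\begin{lemma}\label{lem:kernel}
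For $p\in[0,2]$, we have $0\le\psi_p\le1$, $|\psi_p'|\le1$, $|\beta_p'|\le1$ and $|\beta_p''|\le4$ on $\mathbb{R}$.
\end{lemma}
\begin{proof}
Since $\beta_p(-z)=\beta_{2-p}(z)$, it suffices to bound the derivatives of $\beta_p$ for $z\ge0$.
There, $\beta_0=(z+z\coth z)/2$ has $\beta_0''=(z\coth z-1)/\sinh^2z\in[0,1/3]$.
So $1/2\le\beta_0'\le1$ and $p\beta_0\le p(z+1/2)\le e^{pz}$.
The bounds on $\beta_p$ follow from
\[
\beta_p'=e^{-pz}(\beta_0'-p\beta_0),\qquad \beta_p''=e^{-pz}(\beta_0''-2p\beta_0'+p^2\beta_0).
\]
The bounds on $\psi_p$ follow from $\beta_t>0$ and $\psi_p=\int_0^p\beta_t\,{\rm d}t=1-\int_p^2\beta_t\,{\rm d}t$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $a\ge2$ and fix $p\in[0,2]$. Then
\[
\dv g_p\ge(1-3/a)G_p,\qquad -4-4/a\le\partial_i\log G_p\le2+4/a .
\]
\end{lemma}
\begin{proof}
By the symmetry of $K_{ij}$ and its last expression in \eqref{DK},
\begin{equation}
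\partial_iD=(p-2)\Big(a+\frac p2\Big)\omega_i-2\sum_{j=1}^m\omega_j\psi_p'(y_j-y_i). \label{dD}
\end{equation}
Thus $p-2-2/a\le\partial_i\log D\le2/a$.
Also, $\partial_i\log C$ lies between $0$ and $2p-2$.
This gives the bounds on $\partial_i\log G$, and shows that $\partial_i\log\alpha_p\ge-2-2/a\ge-3$.
Finally,
\[
\dv g_p=\alpha_pD+\alpha_p\sum_i\omega_i\,\partial_i\log\alpha_p\ge G-3\alpha_pB\ge(1-3/a)G. \qedhere
\]
\end{proof}

Let $\mu(t)$ and $v(t)=\mu'(t)$ be the mean and variance of $y_1,\dots,y_m$ under the weights $s_i^t/\sum_js_j^t$.
For a given $p\in[0,2]$, put
\[
v_0=v(p-2),\qquad v_1=v(2p-2),\qquad d=\mu(2p-2)-\mu(p-2)\ge0,\qquad \theta=\frac{m+1}{a}.
\]
The quantities $v_0$, $v_1$, $d$, $\dot\Phi$ and $\ddot\Phi$ are unchanged when $X$ is rescaled.

\begin{lemma}\label{lem:phi}
We have
\[
\dot\Phi\le\theta\Big\{\frac12+\min(2v_0,\sqrt{v_0})\Big\}-d,\qquad \ddot\Phi\le(1+3\theta)v_0-2v_1 .
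\]
\end{lemma}
\begin{proof}
Rescale $X$ so that $\dot B=\sum_i\omega_iy_i=0$.
Then $\ddot B=Bv_0$, and
\begin{equation}
\dot\Phi=\dot D/D-d,\qquad \ddot\Phi\le\ddot D/D-2v_1. \label{phider}
\end{equation}
For any $1$-Lipschitz function $f$,
\begin{equation}
\sum_{i,j}\omega_iy_if(y_i-y_j)=\sum_{i,j}\omega_iy_i\{f(y_i-y_j)-f(-y_j)\}\le mBv_0. \label{cov}
\end{equation}
Write $c_{ij}=(y_i+y_j)/2$ and $\rho_{ij}=|y_i-y_j|/2$.
Omitting the subscripts $ij$, we have
\[
K=e^{(p-2)c}\frac{\sinh p\rho}{\sinh2\rho},\qquad \dot K=cK+H,\qquad \ddot K=(c^2+\rho^2)K+2cH,
\]
where
\[
H=e^{(p-2)c}\frac{\rho\cosh p\rho}{\sinh2\rho}=\frac{\omega_i}{2}\{\beta_0(y_i-y_j)+\beta_p(y_i-y_j)\}.
\]
Both $K$ and $H$ are symmetric in $i,j$.
So \eqref{cov} and Lemma~\ref{lem:kernel} give
\[
\sum_{i,j}cK\le mBv_0,\qquad \sum_{i,j}cH\le mBv_0 .
\]
Next, $K\le\min(\omega_i,\omega_j)$, $c^2+\rho^2=(y_i^2+y_j^2)/2$ and $c+\rho=\max(y_i,y_j)$.
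Hence
\[
\sum_{i,j}(c^2+\rho^2)K\le mBv_0,\qquad
\sum_{i,j}(c+\rho)K\le2m\sum_i\omega_i(y_i)_+=m\sum_i\omega_i|y_i|\le mB\sqrt{v_0}.
\]
The identity $\cosh t=1+\sinh t\,\tanh(t/2)$ and the bound $\sinh2\rho\ge2\rho$ give
\[
H\le\tfrac12\sqrt{\omega_i\omega_j}+\rho\tanh(p\rho/2)K\le\tfrac14(\omega_i+\omega_j)+\min(\rho,\rho^2)K .
\]
Combining these estimates,
\begin{align*}
\dot D&=\frac B2+\sum_{i,j}\dot K\le\frac{m+1}{2}B+mB\min(2v_0,\sqrt{v_0}),\\
\ddot D&=\Big(a+\frac p2\Big)Bv_0+\sum_{i,j}\ddot K\le\Big(a+\frac p2+3m\Big)Bv_0 .
\end{align*}
Now use \eqref{phider} and $D\ge(a+p/2)B$.
\end{proof}

Thus $\Phi$ can fail to be concave only if $v_1$ is at most about half of $v_0$.
The next lemma limits how fast the variance can fall.

\begin{lemma}\label{lem:tilt}
Let $\delta=\sqrt{(m-1)v_0}$. Then
\[
v_0-v_1\le d\delta+d^2/2,\qquad v(t)\le v_1e^{(\delta+d)(2p-2-t)}\quad(p-2\le t\le2p-2).
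\]
\end{lemma}
\begin{proof}
Put $e(t)=\mu(t)-y_m$, so that $e'=v$.
The derivative $v'$ is the third central moment, and $y_i-\mu(t)\ge-e(t)$ for all $i$.
Hence $v'\ge-ev=-(e^2/2)'$.

At $t=p-2\le0$, the weight $w$ of $y_m$ is at least $1/m$.
The Cauchy--Schwarz inequality over the other indices gives $(we)^2\le(1-w)(v_0-we^2)$ at this $t$.
Thus $e(p-2)^2\le v_0(1-w)/w\le\delta^2$.
Since $e$ increases by $d$ over $[p-2,2p-2]$, the two claims follow by integrating $v'\ge-(e^2/2)'$ and $v'\ge-(\delta+d)v$.
\end{proof}

In the rest of the paper,
\[
h(u)=(1-u)\log(1/u),\qquad 0<u<1 .
\]
This function is decreasing and convex, with $\kappa h(1/2)=1$ and $\kappa h'(1/2)=-(2+\kappa)$.

\begin{lemma}\label{lem:concave}
Let $n\ge\kappa(m+10)^2$ and $\eta=1-\kappa\theta(m+3)$.
Then $0<\eta<1$ and $a\ge300$.
If $X\in\cU$ is not isotropic and $\dot\Phi\ge0$ at $p\in[0,2]$, then at this $p$,
\[
\ddot\Phi\le-0.4\,\eta v_1<0,\qquad v_0\le2v_1,\qquad d\le4v_1,\qquad d^2\le0.05\,v_1 .
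\]
\end{lemma}
\begin{proof}
We have $1/\theta=n/(m+1)-1\ge\kappa\{m+19+81/(m+1)\}-1$.
It follows that
\begin{equation}
\theta\le0.01,\qquad m\theta\le1/\kappa,\qquad \sqrt m\,\theta\le\frac{\sqrt m}{\kappa(m+18.6)}\le0.041,\qquad \eta\ge(16\kappa-1)\theta\ge45\theta. \label{theta}
\end{equation}
In particular, $a=(m+1)/\theta\ge300$.
By Lemma~\ref{lem:phi},
\begin{equation}
d\le\theta\big\{\tfrac12+\min(2v_0,\sqrt{v_0})\big\}. \label{dbound}
\end{equation}

Let $r=1/2+\eta/6\in(1/2,2/3)$.
We first show that $v_1>rv_0$.
Suppose not.
Then Lemma~\ref{lem:tilt} gives $(d+\delta)^2\ge\{m-1+2(1-r)\}v_0$, so
\[
d\ge\big\{\sqrt{m-1+2(1-r)}-\sqrt{m-1}\big\}\sqrt{v_0}\ge(1-r)\sqrt{v_0/m}.
\]
Put $x=\sqrt{mv_0}$.
By \eqref{theta} and \eqref{dbound},
\[
x/3\le(1-r)x\le md\le1/(2\kappa)+0.041x .
\]
Hence $x\le0.6$, and \eqref{dbound} gives $d\le\theta(1/2+0.72/m)$.
The second part of Lemma~\ref{lem:tilt} gives $\log(1/r)\le\log(v_0/v_1)\le2(x+d)$.
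Therefore
\[
h(r)\le2(1-r)(x+d)\le(2m+1)d\le\theta(m+3),
\]
that is, $\kappa h(r)\le1-\eta$.
But convexity gives $\kappa h(r)\ge1-(2+\kappa)\eta/6>1-\eta$.
This contradiction proves $v_1>rv_0$.

Consequently $v_0\le2v_1$.
By Lemma~\ref{lem:phi} and $3\theta\le\eta/15$,
\[
\ddot\Phi\le2\Big(\frac{1+\eta/15}{1+\eta/3}-1\Big)v_1\le-0.4\,\eta v_1 .
\]

If $v_0\ge\theta$, then \eqref{dbound} gives $d\le v_0\le2v_1$.
If $v_0<\theta$, then $d\le\theta$ and $\delta+d\le\kappa^{-1/2}+0.01\le0.6$.
In this case, Lemma~\ref{lem:tilt} gives
\[
d=\int_{p-2}^{2p-2}v(t)\,{\rm d}t\le\frac{e^{1.2}-1}{0.6}\,v_1\le4v_1 .
\]
Finally, \eqref{dbound} gives $d^2\le\theta d/2+\theta d\sqrt{v_0}\le(\theta d+\theta^2v_0+d^2)/2$.
Thus $d^2\le\theta d+\theta^2v_0\le0.05\,v_1$.
\end{proof}

\section{Proofs of the Theorems}
For $z\ge0$, let $X_z$ be a matrix with singular values $(1,\dots,1,e^{-z})$.
At $X_z$,
\begin{equation}
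\begin{split}
D_p&=(a+p)\big(m-1+e^{(2-p)z}\big)+\frac p2(m-1)(m-2)+2(m-1)\psi_p(z),\\
C_p&=m-1+e^{(2-2p)z}.
\end{split}\label{ray}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
Apply Lemma~\ref{lem:jump} with $L=\log(s_1/s_m)$, and with $q'$ the second largest element of $\cP$.
Condition (i) is automatic, and (ii) holds for large $\ell_1$ by the supposition.
This proves the first claim.

Let $z\to\infty$ in \eqref{ray}.
Then $G_p(X_z)$ is of exact order $e^{2\min(1,2-p)z}$.
If $q>1$, every $p<q$ therefore satisfies $G_p>G_q$ for large $z$.
If $p<q=1$, then $e^{-2z}G_p\to(a+p)^2$ and $e^{-2z}G_1\to(a+1)^2/m$.
The first limit is the larger one when $a\ge3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $u=e^{-2z}$ and $w=u/(m-1+u)$.
At $X_z$ and $p=2$, \eqref{ray} gives $D=nm$ and
\begin{align*}
\dot D&=\frac{m(m+1)}2-nz+(m-1)(z\coth z-1),\\
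\ddot D&=(n-m+1)z^2-2z-2(m-1)\frac{z^2u}{1-u}.
\end{align*}
The first two derivatives of $\frac12\log C$ at $p=2$ are $-zw$ and $2z^2w(1-w)$.
Thus $\dot\Phi=\dot D/(nm)+zw$ is positive at $z=0$ and tends to $-\infty$ as $z\to\infty$.
Let $z_*$ be its first zero.
We show that $\ddot\Phi>0$ at $z=z_*$.

At this point, $z\coth z\ge1$ and $w\ge u/m$ imply
\begin{equation}
h(u)=2z(1-u)\ge\frac{m^2}{n}\ge h(1/2)\frac{m^2}{(m-5)^2}. \label{hu}
\end{equation}
In particular, $u<1/2$.
Since $\dot D/D=-zw$, we have $\ddot\Phi=\ddot D/(nm)-z^2(2w-w^2)$.
Hence
\[
\frac{nm}{z^2}\ddot\Phi\ge R:=n(1-2mw)-(m-1)\frac{1+u}{1-u}-\frac2z .
\]
We check that $R>0$ in three cases, using $m\ge10$.

First, assume $u\ge1/4$, and put $\xi=1/2-u$.
For $t\in[1/4,1/2]$,
\[
-(\log h)'(t)=\frac1{1-t}+\frac1{t\log(1/t)}\le2+\kappa<5 .
\]
So \eqref{hu} gives $5\xi\ge2\log\{m/(m-5)\}\ge10/m$.
Therefore
\[
1-2mw=\frac{(2m-1)\xi-1/2}{m-1/2-\xi}\ge2\xi-\frac1{2m-1}\ge\frac{3.47}{m}.
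\]
Also, $n\ge m^2/h(1/4)\ge m^2/1.04$ and $2/z\le2\kappa$.
Thus $R\ge3.33m-3(m-1)-2\kappa>0$.

Next, assume $u<1/4$ and $z\le m/6$.
Then $1-2mw\ge1-7u/3\ge5(1-u)/9$.
By \eqref{hu}, $n(1-u)\ge m^2/(2z)$, and so
\[
R\ge\frac{5m^2/18-2}{z}-\frac53(m-1)\ge\frac53-\frac{12}m>0 .
\]

Finally, assume $z>m/6$.
Then $mu\le me^{-m/3}\le0.357$, $u\le0.036$ and $1-2mw>0$.
Using $n\ge m+2$,
\[
R\ge3-\frac{12}m-2mu\Big(\frac{m+2}{m-1}+\frac1{1-u}\Big)\ge1.8-0.714\times2.38>0 .
\]

We have shown that $\dot\Phi=0$ and $\ddot\Phi>0$ at $p=2$ and $X_{z_*}$.
Hence $2$ is not a maximizer over $[p_0,2]$ at $X_{z_*}$.
By continuity, the same holds at $X_{z_1}$ for some $z_1<z_*$.
Fix $\ell_1\in(z_1,z_*)$, and put
\[
L=\log(s_{m-1}/s_m)+\Lambda\log(s_1/s_{m-1}).
\]
Since $L(X_z)=z$, condition (ii) of Lemma~\ref{lem:jump} holds.
On the compact segment $\{X_z:0\le z\le\ell_1\}$, we have $\dot\Phi>0$ at $p=2$.
As $\Lambda\to\infty$, the vectors $(s_1,\dots,s_m)/s_{m-1}$ with $L\le\ell_1$ approach this segment uniformly.
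So for large $\Lambda$ there is $q'\in(p_0,2)$ such that $\dot\Phi>0$ on $[q',2]\times\{L\le\ell_1\}$.
This gives condition (i), and Lemma~\ref{lem:jump} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Near an isotropic matrix, $\hat p=2$ is the unique maximizer by \eqref{iso}.
At any other $X\in\cU$, Lemma~\ref{lem:concave} shows that $\dot\Phi$ has at most one zero in $[0,2]$, and that $\ddot\Phi<0$ at such a zero.
Hence the maximizer is unique, and therefore continuous in $X$.
If $\dot\Phi\ne0$ at $\hat p$, then $\hat p$ is an endpoint and is locally constant.
Otherwise the implicit function theorem gives a smooth local root of $\dot\Phi$, and $\hat p$ is its projection onto $[p_0,2]$.
Thus $\hat p$ and $g=g_{\hat p}$ are locally Lipschitz on $\cU$.
Almost everywhere,
\begin{equation}
\dv g=\big(\dv g_p+\langle\dot g_p,\nabla\hat p\rangle\big)\big|_{p=\hat p}, \label{chain}
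\end{equation}
and $\nabla\hat p=0$ almost everywhere on the set where $\hat p$ is an endpoint.

Consider a point with distinct singular values at which $p=\hat p$ is interior.
Both $\langle\dot g_p,\nabla\hat p\rangle$ and $G$ are homogeneous of degree $-2$, so we may rescale $X$ so that $\mu(2p-2)=0$.
Then $\dot C=0$.
Since $\dot\Phi=0$, also $\dot D=0$ and $\dot\alpha_p=0$.
Write $w_i=\omega_i/B$ and $\tilde w_i=s_i^{2p-2}/C$.
Implicit differentiation gives
\begin{equation}
\langle\dot g_p,\nabla\hat p\rangle=\alpha_p\sum_i\omega_iy_i\,\partial_i\hat p=\frac{\alpha_pB}{-\ddot\Phi}\,T,\qquad T=\sum_iw_iy_i\,\partial_i\dot\Phi. \label{cost}
\end{equation}
At this point $\partial_i\dot\Phi=\partial_i\dot D/D-\partial_i\dot C/(2C)$.
Differentiating \eqref{dD} in $p$, we get $T=T_1+T_2+T_3$, where
\begin{align*}
T_1&=\frac BD\Big\{(a+p-1)\sum_iw_i^2y_i+(p-2)\Big(a+\frac p2\Big)\sum_iw_i^2y_i^2\Big\},\\
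T_2&=-\frac{2B}D\sum_{i,j}w_iw_jy_i\big\{y_j\psi_p'(y_j-y_i)+\beta_p'(y_j-y_i)\big\},\\
T_3&=-\sum_i\tilde w_iw_iy_i-(2p-2)\sum_i\tilde w_iw_iy_i^2 .
\end{align*}

Under the weights $w_i$, the $y_i$ have mean $-d$ and variance $v_0$.
So for numbers $f_i$ with $|f_i|\le1$ and $|f_i-f_j|\le\lambda|y_i-y_j|$,
\begin{equation}
\Big|\sum_iw_iy_if_i\Big|\le d+\frac12\sum_{i,j}w_iw_j|y_i-y_j||f_i-f_j|\le d+\lambda v_0 . \label{cov2}
\end{equation}
This applies to $f_i=w_i$ with $\lambda=2$, because $w_i\le1$ and $\log w_i-\log w_j=(p-2)(y_i-y_j)$.
Since $0\le a+p-1\le a+p/2\le D/B$, Lemma~\ref{lem:concave} gives
\[
T_1\ge-(d+2v_0)-2(v_0+d^2)\ge-12.1\,v_1 .
\]
By Lemma~\ref{lem:kernel}, \eqref{cov2} also applies to $f_i=\beta_p'(y_j-y_i)$ with $\lambda=4$.
Thus
\[
T_2\ge-\frac2a\{(v_0+d^2)+(d+4v_0)\}\ge-0.1\,v_1 .
\]
Under the weights $\tilde w_i$, the $y_i$ have mean $0$ and variance $v_1$.
Since $w_i$ is a nonincreasing function of $y_i$, we have $\sum_i\tilde w_iw_iy_i\le0$.
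Hence $T_3\ge-2v_1$, and $T\ge-15v_1$.

Combining this with \eqref{chain}, \eqref{cost}, $\alpha_pB\le G/a$ and Lemmas~\ref{lem:fixed} and \ref{lem:concave}, we obtain
\[
\dv g\ge\Big(1-\frac3a-\frac{37.5}{a\eta}\Big)G_{\hat p}\ge\Big(1-\frac{40.5}{a\eta}\Big)G_{\hat p}\quad\text{almost everywhere}.
\]
Let $N=n-\kappa m^2$.
Then $N\ge20\kappa m+100\kappa>400$, and
\[
a\eta=N-(4\kappa+1)m-(3\kappa+1)\ge0.78N .
\]
Therefore $\dv g\ge(1-55/N)G_{\hat p}\ge0$.
By \eqref{gbound}, Lemma~\ref{lem:stein} applies, and \eqref{basic} gives
\[
\Delta(\hat M_{[p_0,2]},M)\ge\Big(1-\frac{110}N\Big)\E_MG_{\hat p}>0 .
\]
By Proposition~\ref{sure}, $\Delta(\hat M^*_{p,\alpha},M)\le\E_MG_p\le\E_MG_{\hat p}$ for all $p\in[p_0,2]$ and all $\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
\begin{proof}
Put $\bar g=\sum_p\pi_pg_p$ and $\bar G=\sum_p\pi_pG_p$.
By Lemma~\ref{lem:fixed} and $a\ge8$,
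\[
\partial_i\log\pi_p=\tau\Big(\partial_i\log G_p-\sum_{q\in\cP}\pi_q\,\partial_i\log G_q\Big)\ge-\tau\Big(6+\frac8a\Big)\ge-7\tau .
\]
Hence $\langle g_p,\nabla\pi_p\rangle\ge-7\tau\pi_p\alpha_pB_p\ge-7\tau\pi_pG_p/a$.
Using Lemma~\ref{lem:fixed} again,
\[
\dv\bar g\ge\Big(1-\frac{3+7\tau}{a}\Big)\bar G\ge0 .
\]
By Lemma~\ref{lem:stein},
\[
\Delta(\hat M^*_{\tilde p},M)=\E_M\big[2\langle Z,\bar g\rangle-\bar G\big]\ge\Big(1-\frac{6+14\tau}a\Big)\E_M\bar G\ge0 .
\]
H\"older's inequality gives
\[
\bar G=\frac{\sum_pG_p^{\tau+1}}{\sum_pG_p^\tau}\ge\Big(\frac1J\sum_pG_p^{\tau+1}\Big)^{1/(\tau+1)}\ge J^{-1/(\tau+1)}\max_{p\in\cP}G_p ,
\]
and the stated bound follows from Proposition~\ref{sure}.
The claim for $\sum_p\pi_p\hat M_p^*=X-\bar g$ follows from $\|\bar g\|^2\le\bar G$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bellec and Zhang(2021)]{bellec2021}
Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.

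\bibitem[Berger(1976)]{berger1976}
Berger, J. O. (1976). Tail minimaxity in location vector problems and its applications. \emph{Ann. Statist.} 4, 33--50.

\bibitem[Cand\`es et al.(2013)]{candes2013}
Cand\`es, E. J., Sing-Long, C. A. and Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.} 61, 4643--4657.

\bibitem[Cauchois et al.(2021)]{cauchois2021}
Cauchois, M., Ali, A. and Duchi, J. (2021). A comment and erratum on ``Excess optimism: how biased is the apparent error of an estimator tuned by SURE?'' arXiv:2112.14353.

\bibitem[Efron and Morris(1972)]{efron1972}
Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} 59, 335--347.

\bibitem[George(1986)]{george1986}
George, E. I. (1986). Minimax multiple shrinkage estimation. \emph{Ann. Statist.} 14, 188--205.

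\bibitem[James and Stein(1961)]{james1961}
James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1, 361--379.

\bibitem[Josse and Sardy(2016)]{josse2016}
Josse, J. and Sardy, S. (2016). Adaptive shrinkage of singular values. \emph{Stat. Comput.} 26, 715--724.

\bibitem[Leung and Barron(2006)]{leung2006}
Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.

\bibitem[Li et al.(2024)]{li2024}
Li, X., Matsuda, T. and Komaki, F. (2024). Matrix norm shrinkage estimators and priors. arXiv:2406.06137.

\bibitem[Mikkelsen and Hansen(2018)]{mikkelsen2018}
Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54, 819--841.

\bibitem[Sclove et al.(1972)]{sclove1972}
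Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. \emph{Ann. Math. Statist.} 43, 1481--1490.

\bibitem[Stein(1974)]{stein1974}
Stein, C. (1974). Estimation of the mean of a multivariate normal distribution. \emph{Proc. Prague Symp. Asymptotic Statistics} 2, 345--381.

\bibitem[Tibshirani(2015)]{tibshirani2015}
Tibshirani, R. J. (2015). Degrees of freedom and model search. \emph{Statist. Sinica} 25, 1265--1296.

\bibitem[Tibshirani and Rosset(2019)]{tibshirani2019}
Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? \emph{J. Amer. Statist. Assoc.} 114, 697--712.

\bibitem[Tsukuma(2008)]{tsukuma2008}
Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal mean matrix. \emph{J. Multivariate Anal.} 99, 2251--2264.

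\bibitem[Yuasa and Kubokawa(2023)]{yuasa2023}
Yuasa, R. and Kubokawa, T. (2023). Weighted shrinkage estimators of normal mean matrices and dominance properties. \emph{J. Multivariate Anal.} 194, 105138.

\end{thebibliography}

\end{document}
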